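# Piecewise-Stationary Bandits with Knapsacks: The Exact Competitive Ratio and a Near-Optimal Additive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal competitive ratio for bandits with knapsacks in a piecewise-stationary environment, measured against the dynamic fluid benchmark. Suppose there are $K$ arms, $T$ rounds and $L$ stationary pieces, and all mean rewards and consumptions lie in $[\eta_{\min},\eta_{\max}]$. Let $\kappa=\eta_{\max}/\eta_{\min}$. Our algorithm knows neither $L$ nor $T$ and attains the ratio $1+2\ln\kappa$, which cannot be improved. For $\kappa\ge2$, its additive loss is $\tilde O(\sqrt{\kappa\eta_{\max}KLT})$. We show that this is optimal up to logarithmic factors, even when $L$ and $T$ are known. The previous guarantee, due to Zhang and Cheung (2024), has a ratio above $108\ln\kappa$ and an additive loss linear in $L$. With $d$ resources, we reduce their ratio from $O(d\log\kappa)$ to $(1+o(1))\ln(d\kappa^2)$.

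## 1 Introduction

In bandits with knapsacks (BwK), a decision maker (DM) repeatedly pulls an arm, which yields a random reward and uses a random amount of a limited resource. Only the outcome of the pulled arm is seen. With stationary outcomes, sublinear regret is attainable (Badanidiyuru et al., 2018). With arbitrary outcomes it is not, and Immorlica et al. (2019) and Kesselheim and Singla (2020) obtain logarithmic competitive ratios against a *static* distribution over arms. Sublinear regret can be recovered by bounding the global variation of the environment (Liu et al., 2022), or by requiring the benchmark to pace its spending (Slivkins et al., 2022; Braverman et al., 2026).

The closest work is that of Zhang and Cheung (2024). They let the means change $L-1$ times, and they compete with the unrestricted *dynamic* benchmark. Their Theorem 4.2 guarantees, for any $\alpha>1$, a reward of
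$$\frac{1-o(1)}{10\alpha^4\log_\alpha\kappa}\Big(\mathrm{OPT}-\tilde O\big(L\sqrt{KT/\eta_{\min}}\big)\Big).$$
They also show that the ratio must be of order $\log\kappa$. This leaves the exact ratio open. Moreover, the guarantee is empty once $L$ reaches $\sqrt T$, and their version with $\sqrt L$ in place of $L$ needs $L$ as an input.

Two other lines of work supply ideas that we use. The first concerns allocation when outcomes are seen before acting. Exponentially rising prices go back to Awerbuch et al. (1993). The ratio $1+\ln\theta$, where $\theta$ is the spread of reward-consumption ratios, is classical for online knapsack and one-way trading with an unknown horizon (Zhou et al., 2008; Lin et al., 2019; Sun et al., 2020). Cheung et al. (2022) combine such prices with optimistic learning of parameters that do not change.

The second concerns unconstrained bandits with an unknown number of changes. Auer et al. (2019), Chen et al. (2019), Wei and Luo (2021) and Suk and Kpotufe (2022) obtain regret $\tilde O(\sqrt{KLT})$ by exploring afresh at random times and scales. M. Zhang (2026) extends this rate to oblivious adversaries. These results fix the mean rewards in advance, and the analogous guarantee fails against adaptive adversaries (Marinov and Zimmert, 2021). In BwK the price reacts to the DM's own exploration, so they do not apply directly.

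**Our contributions.** On **modeling**, we need only bounds on reward-consumption ratios and an upper bound on mean rewards (Section 2). On **algorithm design**, we give a two-phase pricing rule that tolerates learning errors (Section 3.1), and a learner that tracks unknown changes under adaptively rising prices (Section 4.1). On **performance guarantee**, we prove that for $\kappa\ge 2$, with high probability,
$$\mathrm{REW}\ \ge\ \frac{\mathrm{OPT}}{1+2\ln\kappa}-\tilde O\big(\sqrt{\kappa\eta_{\max}KLT}\big)$$
(Section 4.2). We give **lower bounds** for both terms (Section 4.4). For **multiple resources**, we obtain a ratio logarithmic in $d$, whose leading constant is optimal when $\ln d=o(\kappa)$ (Appendix B.2).

## 2 Model

### 2.1 Problem formulation

**Problem dynamics.** There are $K$ arms, and a null arm whose outcome is always zero. Pulling arm $a$ in round $t\le T$ produces $(R_t(a),C_t(a))\in[0,1]^2$, with mean $(r_t(a),c_t(a))$. Outcomes are independent across rounds, and their laws are fixed in advance. The horizon consists of at most $L$ intervals, called *pieces*, on each of which the means are constant.

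The DM knows the budget $B$, but not $T$, $L$, the pieces or the means. We write $R_t,C_t$ for the outcome of the pulled arm $a_t$, and put $\mathrm{REW}_t=\sum_{s\le t}R_s$ and $Z_t=\sum_{s\le t}C_s$. The constraint $Z_T\le B$ must hold with certainty.

**Goal and benchmark.** We compare $\mathrm{REW}=\mathrm{REW}_T$ with
$$\mathrm{OPT}=\max\Big\{\sum_{t,a}r_t(a)x_t(a):\ \sum_{t,a}c_t(a)x_t(a)\le B,\ \ \sum_a x_t(a)\le1\ \ \forall t,\ \ x\ge0\Big\}.$$
This is the benchmark opt(FA) of Zhang and Cheung. By their Lemma 2.1, it bounds the expected reward of every policy.

### 2.2 Assumptions, limitations and discussions

**Assumption 2.1.** The DM knows $0<\rho_-<\rho_+$ and $\eta\in(0,1]$ such that $\rho_-c_t(a)\le r_t(a)\le\rho_+c_t(a)$ and $r_t(a)\le\eta$ for all $t,a$.

Throughout, we use
$$\theta=\frac{\rho_+}{\rho_-},\qquad \Gamma=1+\ln\theta,\qquad b=\max\{1,\rho_+\},\qquad \bar\rho=\frac{\rho_+-\rho_-}{\ln\theta},\qquad \chi=\frac{\bar\rho}{\bar\rho-\rho_-}.$$
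The logarithmic mean $\bar\rho$ lies in $[\sqrt{\rho_-\rho_+},\rho_+]$.

We call the setting of Zhang and Cheung, in which all means lie in $[\eta_{\min},\eta_{\max}]$, the *box model*. For $\kappa>1$ it satisfies Assumption 2.1 with $\rho_\pm=\kappa^{\pm1}$ and $\eta=\eta_{\max}$. Then $\Gamma=1+2\ln\kappa$, $b=\kappa$ and $\chi\le\kappa/(\kappa-1)$.

Our additive loss carries the factor $\chi$. This is at most $2$ for $\kappa\ge2$, but grows as $\kappa\to1$. For $\kappa<2$, one may instead take $\rho_\pm=2^{\pm1}$, which gives $\chi\le2$ and a ratio below $2.4$. We have not optimized logarithmic factors, and we report no experiments.

### 2.3 High-level idea of our algorithm

**Bounding the benchmark by prices.** For a price $q\ge0$, define the best *surplus* and its running total by
$$g_t(q)=\max_a\big(r_t(a)-q\,c_t(a)\big)_+,\qquad G_n(q)=\sum_{t\le n}g_t(q).$$
Each $g_t$ is convex, nonincreasing and $1$-Lipschitz, and $g_t(\rho_+)=0$. Weak duality gives
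$$\mathrm{OPT}\le qB+G_T(q)\quad\text{for all }q\ge0.\tag{1}$$
In particular, $\mathrm{OPT}\le\rho_+B$ and $\mathrm{OPT}\le G_T(0)\le\eta T$.

**Algorithm design.** The DM first interleaves the prices $0$ and $\rho_-$. The former protects against a horizon too short to exhaust the budget. The latter finds arms that earn little but are very efficient. Afterwards, the price rises exponentially with consumption.

Because (1) is needed only at the *final* price, the learner only has to match the best surplus at that price. Within a piece this target is constant, while the learner's optimistic value can only fall between restarts. A change that has become costly therefore stays detectable, however the price reacts to exploration.

## 3 Warm-up: Full-feedback deterministic outcome setting

In this section, outcomes equal their means and are revealed before the DM acts.

### 3.1 Split-Then-Raise (STR) algorithm

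Define
$$\Phi_t=\mathrm{REW}_t+\bar\rho\,(B-Z_t)-\rho_+B/\Gamma .$$
Spending the remaining budget along an exponential price path earns about $\bar\rho$ per unit. So $\Phi_t$ measures how far the DM is ahead of the largest reward that could be required of it.

**Algorithm 1 (STR).** In each round $t$:

1. If $Z_{t-1}>B-1$, *halt*: pull the null arm from now on.
2. *Phase I* lasts through the first round $\tau$ with $\Phi_\tau\le0$. In this phase, if $\lfloor t/\Gamma\rfloor>\lfloor(t-1)/\Gamma\rfloor$, assign $t$ to stream 0 and set $p_t=0$. Otherwise assign $t$ to stream 1 and set $p_t=\rho_-$.
3. *Phase II* consists of the rounds after $\tau$. In this phase, assign $t$ to stream 2 and set $p_t=\psi(Z_{t-1}-Z_\tau)$, where $\psi(z)=\rho_-\theta^{z/B'}$ and $B'=B-Z_\tau$.
4. Pull an arm, possibly the null arm, that attains $g_t(p_t)$.

Line 1 enforces the budget. Within each stream, prices are nondecreasing and at most $\rho_+$.

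### 3.2 Performance guarantee of STR

**Theorem 3.1.** *With deterministic outcomes and full feedback, STR earns at least $\mathrm{OPT}/\Gamma-3\chi(\eta L+\rho_+)$.*

The value $\Gamma$ is the familiar full-information ratio. The purpose of STR is that it attains this ratio even when Line 4 is carried out only approximately.

### 3.3 Analysis

Let $\mathcal S_j$ be the set of rounds assigned to stream $j$. The following statement concerns a single sample path, and allows random outcomes and any rule in Line 4.

**Proposition 3.2.** *Suppose that, for some $E\ge0$:*

* *(P1) for each $j$, and each $q\in[0,\rho_+]$ that is at least every price used in $\mathcal S_j$,*
$$\sum_{t\in\mathcal S_j}(R_t-p_tC_t)\ge\sum_{t\in\mathcal S_j}g_t(q)-E;$$
* *(P2) $\sum_{t\in\mathcal S_0}(R_t-\rho_-C_t)\ge-E$.*

*Then $\mathrm{REW}\ge\mathrm{OPT}/\Gamma-3\chi(E+\eta L+\rho_+)$.*

Theorem 3.1 is the case $E=0$. The proof is in Appendix C.1. Its main step is that the value of the resource spent in Phase II is essentially affine in the final price, whereas the bound (1) is convex in it. It therefore suffices to compare them at $\rho_-$ and $\rho_+$, and the stopping rule $\Phi_\tau\le0$ takes care of both.

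## 4 Bandit-feedback stochastic outcome setting

### 4.1 STR with random forgetting (STR-RF)

We describe the learner for $d$ resources, so that it can be reused in Appendix B.2. The main theorem takes $d=1$.

Before round $t$, the learner receives a price vector $p_t\in\mathbb R^d_+$ that may depend on the history. Prices are coordinatewise nondecreasing, with $\|p_t\|_1\le b$. Mean rewards are at most $\eta$. The surplus is $g_t(p)=\max_a(r_t(a)-p\cdot c_t(a))_+$.

Fix $\delta\in(0,1)$, and put $\iota_t=\ln(16K(d+1)t^4/\delta)$ and $m_0=bK/\eta$. Consider an arm, one of the $d+1$ outcome coordinates, and a window $[u,u']$ of rounds. If the arm is pulled $N\ge1$ times in the window, with empirical mean $\hat\mu$, the window's *confidence interval* is
$$\big\{x\ge0:\ |\sqrt x-\sqrt{\hat\mu}|\le\sqrt{\iota_{u'}/N}\big\}.$$

For $s\le t$, consider all windows inside $[s,t-1]$. Let $\bar r_{s,t}(a)$ be the minimum of $\eta$ and the right endpoints of their reward intervals. Let $\underline c_{s,t}(a)$ be, in each coordinate, the maximum of $0$ and the left endpoints of their consumption intervals. The optimistic value based on the data since round $s$ is
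$$V_{s,t}=\max_a\big(\bar r_{s,t}(a)-p_t\cdot\underline c_{s,t}(a)\big)_+ .$$

**Algorithm 2 (RF).** Set $\beta=1$. This variable marks the start of the current *episode*. In each round $t$:

1. Draw $\xi_t$ uniformly from $(0,1]$. Set $D_t=1/((t-\beta+1)\xi_t^2)$, and replace it by $0$ if it is less than $m_0$.
2. Let $\sigma_t$ be the largest $s\in[\beta,t]$ with $t-s+1\le D_s$. If there is none, let $\sigma_t=\beta$.
3. Pull an arm attaining $V_{\sigma_t,t}$, or the null arm if this value is $0$.
4. If, for some arm and coordinate, two windows inside $[\beta,t]$ have disjoint intervals, set $\beta=t+1$.

Thus round $s$ makes the learner ignore older data for $D_s$ rounds. The law of $D_s$ is a version of the multi-scale schedules of Chen et al. (2019) and Wei and Luo (2021). The test in Line 4 is in the style of Auer et al. (2019).

**STR-RF** is Algorithm 1 with Line 4 delegated to three independent copies of RF, one for each stream. Each copy sees and counts only the rounds of its own stream.

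### 4.2 Performance guarantee of STR-RF

Write $\iota=\iota_T$ and $\Delta=\iota^4\sqrt{b\eta KLT}$. The notation $O(\cdot)$ hides only absolute constants.

**Theorem 4.1.** *Under Assumption 2.1, for all $B$, $L$ and $T$, STR-RF respects the budget and, with probability at least $1-2\delta$, earns*
$$\mathrm{REW}\ge\frac{\mathrm{OPT}}{1+\ln\theta}-O(\chi\Delta).$$
*In the box model with $\kappa>1$, this gives*
$$\mathrm{REW}\ \ge\ \frac{\mathrm{OPT}}{1+2\ln\kappa}-O\Big(\frac{\kappa}{\kappa-1}\sqrt{\kappa\eta_{\max}KLT}\ \ln^4\frac{2KT}{\delta}\Big).$$

*Remark 4.2 (Comparison with known $L$).* We have $\kappa\eta_{\max}\le1/\eta_{\min}$. So for $\kappa\ge2$, up to logarithms, our loss is at most the one that Zhang and Cheung obtain when $L$ is known. With the other parameters fixed, it is $o(T)$ whenever $L=o(T/\ln^8T)$.

### 4.3 Analysis

Consider one copy of RF, run for at most $T$ rounds that contain at most $L$ pieces. Put
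$$W=100\,\iota^3\sqrt{b\eta K},\qquad y_t=r_t(a_t)-p_t\cdot c_t(a_t).$$
A *segment* is a nonempty intersection of an episode with a piece. Our first result bounds the cost of forgetting on every part of a segment.

**Lemma 4.3.** *With probability at least $1-\delta/4-T^2e^{-\iota}$, the following hold.*

1. *There are at most $L$ episodes and at most $2L$ segments.*
2. *If $[s,t]$ lies in one piece, then $V_{s,t}\ge g_t(p_t)$.*
3. *For every interval $I$ of $n$ rounds inside a segment, whose episode starts at $\beta$,*
$$\sum_{t\in I}(V_{\sigma_t,t}-y_t)\le W\sqrt{n\vee m_0},\qquad \sum_{t\in I}(V_{\sigma_t,t}-V_{\beta,t})\le2W\sqrt{n\vee m_0}.$$

A *target* is a sequence of values $v_t\in[0,\eta]$ and integers $n_t\ge1$, each determined before round $t$, such that $[t,t+n_t-1]$ lies in one piece. Targets appear only in the analysis and may depend on the instance. A target is *valid up to* round $\zeta$ if
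$$g_u(p_u)\ge v_t\quad\text{whenever }t\le u\le\min\{\zeta,\,t+n_t-1\}.$$

**Proposition 4.4.** *Let $T\ge Lm_0$, and fix at most $T+1$ targets. With probability at least $1-\delta/2$, for each of these targets and every $\zeta$ up to which it is valid,*
$$\sum_{t\le\zeta}(R_t-p_t\cdot C_t)\ \ge\ \sum_{t\le\zeta}\Big(v_t-\frac{3W}{\sqrt{n_t}}\Big)_+-7\iota W\sqrt{LT}.$$

**Sketch of the proof of Theorem 4.1.** Suppose the episode's value $V_{\beta,t}$ is $\omega$ below the target. Forgetting for about $W^2/\omega^2$ rounds would contradict Lemma 4.3(3), unless the episode ends first. Such forgetting begins with probability proportional to $\omega$, so little shortfall can accumulate before it does. This gives Proposition 4.4. The targets $v_t=g_t(q)$, for $q$ on a grid, then yield (P1). Complete proofs are in Appendices C.2–C.4.

### 4.4 Lower bounds on the competitive ratio and the additive loss

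An algorithm *has ratio* CR if $\mathbb E[\mathrm{REW}]\ge\mathrm{OPT}/\mathrm{CR}-f(L,T)$ on all instances and for all budgets, where $f(L,T)=o(T)$ for each fixed $L$.

**Theorem 4.5.** *In the box model, an algorithm that is not told $T$ and has ratio CR satisfies $\mathrm{CR}\ge1+2\ln\kappa$. This holds even with one arm and deterministic outcomes.*

This is the classical increasing-ratio construction (Zhou et al., 2008), placed inside the box. The next bound reflects the fact that searching for a change uses up the resource.

**Theorem 4.6.** *Let $\epsilon\in(0,1)$, $L\ge3$ and $T\ge32\kappa KL/(\epsilon\eta_{\max})$. There is a budget $B\in[1,T]$ with the following property. For every algorithm, even one told $L$ and $T$, some box instance satisfies*
$$\mathrm{OPT}\ge\tfrac1{16}\sqrt{\epsilon\kappa\eta_{\max}KLT}\qquad\text{and}\qquad\mathbb E[\mathrm{REW}]\le(\kappa^{-2}+\epsilon)\,\mathrm{OPT}.$$

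Consequently, a guarantee with $1/\mathrm{CR}=\kappa^{-2}+2\epsilon$ needs an additive loss of at least $\epsilon^{3/2}\sqrt{\kappa\eta_{\max}KLT}/16$. For $\mathrm{CR}=\Gamma$ and $\kappa\ge2$, we have $\epsilon\ge1/(5\Gamma)$. So, in the worst case over budgets, the loss in Theorem 4.1 is optimal in each of $\kappa,\eta_{\max},K,L,T$ up to logarithmic factors. The proofs are in Appendices C.5 and C.6.

## A Comparison with existing guarantees

The table concerns the box model with one resource and $\kappa\ge2$. Additive terms omit logarithmic factors. The constant $40e\approx108.7$ is the minimum of $10\alpha^4/\ln\alpha$ over $\alpha>1$.

| Result | Ratio | Additive loss | Needs $L$ |
|---|---|---|---|
| Zhang and Cheung, Theorem 4.2 | $40e\ln\kappa$ | $L\sqrt{KT/\eta_{\min}}$ | no |
| Zhang and Cheung, Remark 4.3 | $40e\ln\kappa$ | $\sqrt{KLT/\eta_{\min}}$ | yes |
| Theorem 4.1 | $1+2\ln\kappa$ | $\eta_{\max}\sqrt{KLT/\eta_{\min}}$ | no |
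| Lower bounds (Theorems 4.5, 4.6) | $1+2\ln\kappa$ | $\eta_{\max}\sqrt{KLT/\eta_{\min}}$ | – |

## B Auxiliary results

### B.1 Concentration inequalities

Note that $e^{-\iota}\le\delta/(32T^4)$ and $\iota\ge3(1+\ln T)$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^\iota$ with probability at most $e^{-\iota}$.

**Lemma B.1.** *With probability at least $1-\delta/4$, every confidence interval whose window lies in one piece contains the true mean.*

*Proof.* Fix an arm, a coordinate with mean $\mu$, a window $[u,u']$ inside a piece, and $N\le u'$. Take the first $N$ observations in the window, padded with the constant $\mu$ if there are fewer. Each lies in $[0,1]$ and has conditional mean $\mu$.

The Chernoff–Hoeffding bound gives probability at most $\exp(-N\,\mathrm{kl}(x,\mu))$ to their average lying beyond $x$, and $\mathrm{kl}(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$. So the interval fails with probability at most $2e^{-\iota_{u'}}$. A union bound gives
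$$\sum_{u'}2K(d+1)u'^2e^{-\iota_{u'}}=\sum_{u'}\frac{\delta}{8u'^2}\le\frac\delta4.\qquad\square$$

**Lemma B.2.** *Let $T\ge m_0$, and let $X_t\in[0,b]$ be adapted, with conditional means $x_t$. With probability at least $1-2e^{-\iota}$, for all $n\le T$,*
$$\Big|\sum_{t\le n}(X_t-x_t)\Big|\le2\iota\sqrt{b\eta T}+\Big(\sum_{t\le n}x_t-\eta T\Big)_+.$$

*Proof.* Let $\lambda=\sqrt{b/(\eta T)}\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $\exp(\pm\lambda(X_t-x_t)/b)$ is at most $\exp(\lambda^2x_t/b)$. By Ville's inequality, the left side is at most $\lambda\sum_{t\le n}x_t+b\iota/\lambda$. Finally, $\lambda\eta T=b/\lambda=\sqrt{b\eta T}$. $\square$

### B.2 Multiple resources

Consider the box model with $d$ resources, each with budget $B$ and with mean consumptions in $[\eta_{\min},\eta_{\max}]$. The benchmark has one constraint per resource. We take $b=\kappa$ and $\eta=\eta_{\max}$.

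We use exponential prices as in Awerbuch et al. (1993) and Buchbinder and Naor (2009). For $\epsilon\in(0,1/4]$, let
$$\gamma=1+\ln\Big(1+\frac{d\kappa^2}{\epsilon}\Big),\qquad\tilde p_{t,i}=\frac{\epsilon}{\kappa d}\,e^{\gamma Z_{t-1,i}/B},\qquad p_{t,i}=\tilde p_{t,i}-\frac{\epsilon}{\kappa d}.$$
Run one copy of RF with prices $p_t$. Halt as soon as $\|p_t\|_1\ge\kappa$ or some $Z_{t-1,i}>B-1$.

**Theorem B.3.** *With probability at least $1-\delta$, this algorithm earns*
$$\mathrm{REW}\ge\frac{1-2\epsilon}{(1+\epsilon)^2\gamma}\,\mathrm{OPT}-O\Big(\Delta+\frac{\iota^6\kappa^3K}{\epsilon^3\eta_{\min}}\Big).$$
*With $\Lambda=\ln(ed\kappa^2)$ and $\epsilon=1/(4\Lambda)$, the ratio is $\Lambda+\ln\Lambda+O(1)$.*

**Theorem B.4.** *Let $K\ge2$ and $n=\lfloor(K-1)\ln(d/K^2)\rfloor$, and suppose $2K\le n\le\kappa$. An algorithm that is not told $T$ and has ratio CR satisfies*
$$\mathrm{CR}\ge\frac{n}{K(1+n/\kappa)}+\ln\frac{\kappa^2}{n}.$$
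*If $d\to\infty$, $\ln d=o(\kappa)$, and $K\to\infty$ slowly enough, the right side is $(1-o(1))\ln(d\kappa^2)$.*

The proofs are in Appendices C.7 and C.8.

## C Proofs

### C.1 Proof of Proposition 3.2

Let $n$ be the last round played in Phase I, with $n=0$ if there is none. Since $\bar\rho\Gamma=\bar\rho+\rho_+-\rho_-$,
$$\Phi_t=\mathrm{REW}_t-\bar\rho Z_t+(\bar\rho-\rho_-)B/\Gamma.\tag{2}$$
So $\Phi_0>0$, and $\Phi$ falls by at most $\bar\rho$ per round. Hence $\Phi_n\ge-\bar\rho\ge-\rho_+$.

Among any $m$ consecutive rounds of Phase I, the number in stream 0 is within $1$ of $m/\Gamma$. Applying this on each piece gives
$$\sum_{t\in\mathcal S_0}g_t(0)\ge\frac{G_n(0)}\Gamma-\eta L,\qquad\sum_{t\in\mathcal S_1}g_t(\rho_-)\ge\Big(1-\frac1\Gamma\Big)G_n(\rho_-)-\eta L.\tag{3}$$

**Case 1: $\mathcal S_2$ is empty.** If $n=T$, then (P1) for stream 0 and (3) give $\mathrm{REW}\ge G_T(0)/\Gamma-E-\eta L$. Otherwise the algorithm halted, so $B-Z_n<1$. The definition of $\Phi_n$ then gives $\mathrm{REW}\ge\rho_+B/\Gamma-2\rho_+$. In either event, (1) finishes the proof.

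**Case 2: $\mathcal S_2$ is nonempty.** Now $n=\tau$. Let $z=Z_T-Z_\tau\le B'$ and $q=\psi(z)\in[\rho_-,\rho_+]$. Define the affine function
$$F(x)=\mathrm{REW}_\tau+B'(x-\rho_-)/\ln\theta,\qquad\text{so that}\qquad F(q)=\mathrm{REW}_\tau+\int_0^z\psi .$$
The sum $\sum_{\mathcal S_2}p_tC_t$ is a left Riemann sum of the increasing function $\psi$, with steps at most $1$. It is therefore at least $\int_0^z\psi-\rho_+$. By (P1) for stream 2,
$$\mathrm{REW}\ge F(q)+\sum_{t\in\mathcal S_2}g_t(q)-E-\rho_+.\tag{4}$$
At the upper endpoint,
$$F(\rho_+)=\Phi_\tau+\rho_+B/\Gamma\ge\rho_+B/\Gamma-\rho_+.\tag{5}$$
If the algorithm halts, then $z>B'-1$, so $F(q)\ge F(\rho_+)-\rho_+$. Then (4) and (5) give $\mathrm{REW}\ge\mathrm{OPT}/\Gamma-E-3\rho_+$.

It remains to treat $\mathcal S_2=\{\tau+1,\dots,T\}$. Let $S=\mathrm{REW}_\tau-\rho_-Z_\tau$. By (P2), (P1) for stream 1, and (3),
$$S\ge(1-1/\Gamma)G_\tau(\rho_-)-2E-\eta L.$$
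Substitute $Z_\tau=(\mathrm{REW}_\tau-S)/\rho_-$ into (2). The inequality $\Phi_\tau\le0$ becomes $\mathrm{REW}_\tau\ge\rho_-B/\Gamma+\chi S$. Moreover,
$$\chi\Big(1-\frac1\Gamma\Big)=\frac{\rho_+-\rho_-}{(\bar\rho-\rho_-)\Gamma}\ge\frac1\Gamma .$$
Hence, at the lower endpoint,
$$F(\rho_-)\ge\frac{\rho_-B+G_\tau(\rho_-)}\Gamma-\chi(2E+\eta L).\tag{6}$$

The function $x\mapsto F(x)-(xB+G_\tau(x))/\Gamma$ is concave, and $G_\tau(\rho_+)=0$. By (5) and (6), its value at $q$ is at least $-\chi(2E+\eta L)-\rho_+$. Inserting this into (4), and using $g_t\ge0$ and $\Gamma\ge1$, we get
$$\mathrm{REW}\ge\frac{qB+G_T(q)}\Gamma-\chi(2E+\eta L)-E-2\rho_+ .$$
Now apply (1) and $\chi\ge1$. $\square$

### C.2 Proof of Lemma 4.3

Assume the event of Lemma B.1. Part 2 is then immediate. An episode that ends in a restart cannot lie in one piece, so it contains both sides of a change. There are therefore at most $L-1$ restarts, which gives Part 1. We prove Part 3 in three steps.

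**Step 1: one round.** Take nonnegative pairs $(r,c)$ and $(r',c')$ whose square roots differ by at most $\epsilon$ in each coordinate. If $p\cdot c\le r\le\eta$ and $\|p\|_1\le b$, then
$$(r-p\cdot c)-(r'-p\cdot c')\le2\epsilon\sqrt r+\sum_ip_i(2\epsilon\sqrt{c_i}+\epsilon^2)\le4\epsilon\sqrt{b\eta}+b\epsilon^2.\tag{7}$$
The last step uses Cauchy–Schwarz and $b\ge1$.

Let $I$ start at $s_0$. For $t\in I$ with $a_t$ non-null, let $N_t$ be the number of pulls of $a_t$ in the window $[\sigma_t\vee s_0,\,t-1]$. Put
$$\epsilon_t=\sqrt{8\iota/(N_t+1)},\qquad w_t=4\epsilon_t\sqrt{b\eta}+b\epsilon_t^2.$$
We claim that, for both $s=\beta$ and $s=\sigma_t$, the square roots of $\bar r_{s,t}(a_t)$ and $\underline c_{s,t}(a_t)$ are within $\epsilon_t$ of those of the true means.

If $N_t=0$, this holds because all these numbers lie in $[0,1]$. Otherwise, fix a coordinate and let $J$ be the interval of the above window. It contains the true mean. It also meets the interval of every window inside $[\beta,t-1]$, because no restart has occurred. Hence the estimate lies in $J$; the cap $\eta$ does not affect this, since the true mean reward is at most $\eta$. On the square-root scale, $J$ has length at most $2\sqrt{\iota/N_t}\le\epsilon_t$. This proves the claim.

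Apply (7) with $(r,c)$ equal to the estimates for $s=\sigma_t$, and $(r',c')$ equal to the true means. If $y_t\ge0$, apply it again with $(r,c)$ equal to the true means, and $(r',c')$ equal to the estimates for $s=\beta$. This gives
$$V_{\sigma_t,t}-w_t\le y_t\le V_{\beta,t}+w_t .$$
The right inequality is trivial if $y_t<0$. For null pulls, both hold with $w_t=0$. It remains to show that $\sum_Iw_t\le W\sqrt{n\vee m_0}$.

**Step 2: one group.** Group the rounds of $I$ by the value $s=\sigma_t\vee s_0$. Within a group, the pulls of a given arm have distinct values of $N_t$. A group of $m$ rounds therefore has
$$\sum\epsilon_t\le2\sqrt{8\iota Km},\qquad\sum\epsilon_t^2\le8\iota K(1+\ln m).$$
Since $bK=\sqrt{b\eta Km_0}$, the group contributes at most $31\iota^2\sqrt{b\eta K(m\vee m_0)}$ to $\sum_I w_t$.

**Step 3: all groups.** Every group has $m\le n$. A nonempty group with $s>s_0$ also has
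$$m\vee m_0\le D_s\le\frac1{(s-s_0+1)\xi_s^2}.$$
Hence
$$\sum_{t\in I}w_t\le31\iota^2\sqrt{b\eta K(n\vee m_0)}\,\Big(1+\sum_{s\in I}X_s\Big),\qquad X_s=\min\Big\{1,\frac1{\xi_s\sqrt{(s-s_0+1)n}}\Big\}.$$
For a fixed interval $I$, the variables $X_s$ are independent. We have $\mathbb E\min\{1,x/\xi_s\}=x(1+\ln(1/x))$ for $0<x\le1$. So their means sum to at most $2(1+\ln n)\le2\iota/3$.

It follows that $\mathbb E\exp(\sum X_s)\le\exp(2(e-1)\iota/3)$. By Markov's inequality, $\sum X_s\le2.5\iota$ except with probability $e^{-\iota}$. Take a union bound over the at most $T^2$ intervals, and note that $31(1+2.5\iota)\le100\iota$. $\square$

### C.3 Proof of Proposition 4.4

Adding windows lowers $\bar r$ and raises $\underline c$, and prices only rise. Therefore
$$V_{s,t}\text{ is nondecreasing in }s\text{ and nonincreasing in }t.\tag{8}$$

Fix a target. For a round $t$ whose episode starts at $\beta$, define the shortfall $\omega_t=(v_t-V_{\beta,t})_+\le v_t$. It is determined before $\xi_t$ is drawn. By (8), $v_t-V_{\sigma_t,t}\le\omega_t$.

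Call $t$ *exposed* if $\omega_t>3W/\sqrt{n_t}$. For an exposed round, put $m_t=\lceil9W^2/\omega_t^2\rceil$. Since $\omega_t\le\eta\le W$ and $W^2/\eta^2\ge m_0$,
$$m_0\le m_t\le\min\{n_t,\ 16W^2/\omega_t^2\}.$$
Call $t$ a *hit* if it is exposed and $D_t\ge m_t$. Let $h_t$ be the conditional probability of a hit given the past. For exposed $t$,
$$h_t=\frac1{\sqrt{(t-\beta+1)m_t}}\ge\frac{\omega_t}{4W\sqrt{t-\beta+1}}.\tag{9}$$

For each fixed $u$, the process $\mathbf 1\{\text{no hit in }[u,t]\}\exp(\sum_{k=u}^th_k)$ is a supermartingale, because $(1-h)e^h\le1$. So, except with probability $Te^{-\iota}$, every interval without a hit has $\sum h_t\le\iota$. Assume this event and the event of Lemma 4.3.

Let the target be valid up to $\zeta$. Consider an episode truncated at $\zeta$, and let its length be $n$.

**Before the first hit.** By (9), the shortfalls of the exposed rounds sum to at most $4\iota W\sqrt n$. Every other round has $\omega_t\le\min\{v_t,3W/\sqrt{n_t}\}$.

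**From the first hit on.** Let $t$ be the first hit, if there is one. Let $u\in[t,t+m_t-1]$ belong to the truncated episode. Since $D_t\ge m_t$, we have $\sigma_u\ge t$, so $[\sigma_u,u]$ lies in one piece. Lemma 4.3(2) and validity give
$$V_{\sigma_u,u}\ge g_u(p_u)\ge\max\{v_t,v_u\}.\tag{10}$$
By (8), we also have $V_{\beta,u}\le V_{\beta,t}=v_t-\omega_t$.

If the truncated episode contained all of $[t,t+m_t-1]$, Lemma 4.3(3) would give $m_t\omega_t\le2W\sqrt{m_t}$. This contradicts $\omega_t\sqrt{m_t}\ge3W$. So the truncated episode ends earlier, and (10) shows that $v_u-V_{\sigma_u,u}\le0$ in all of its remaining rounds.

**Summing.** There are at most $L$ episodes, so Cauchy–Schwarz gives
$$\sum_{t\le\zeta}V_{\sigma_t,t}\ge\sum_{t\le\zeta}\Big(v_t-\frac{3W}{\sqrt{n_t}}\Big)_+-4\iota W\sqrt{LT}.$$
Applying Lemma 4.3(3) to the at most $2L$ truncated segments gives
$$\sum_{t\le\zeta}(V_{\sigma_t,t}-y_t)\le W\sqrt{2L(T+2Lm_0)}\le3W\sqrt{LT}.$$
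Since $V\ge0$, this also shows that $\sum_{t\le\zeta}p_t\cdot c_t(a_t)\le\eta T+3W\sqrt{LT}$. Now apply Lemma B.2 to $R_t$ and to $p_t\cdot C_t$, conditioning on the history and on $a_t$:
$$\sum_{t\le\zeta}(R_t-p_t\cdot C_t)\ge\sum_{t\le\zeta}y_t-4\iota\sqrt{b\eta T}-3W\sqrt{LT}\ge\sum_{t\le\zeta}y_t-4W\sqrt{LT}.$$
The losses total $(4\iota+7)W\sqrt{LT}\le7\iota W\sqrt{LT}$. Over all targets, the failure probability is at most $\delta/4+(T^2+T(T+1)+4)e^{-\iota}\le\delta/2$. $\square$

### C.4 Proof of Theorem 4.1

If $T<Lm_0$, then $\mathrm{OPT}\le\eta T\le\sqrt{b\eta KLT}$ and there is nothing to prove. So let $T\ge Lm_0$. Then $\eta L+\rho_+=O(\Delta)$, and it suffices to verify (P1) and (P2) with $E=O(\Delta)$.

Streams 0 and 1 are prefixes of deterministic subsequences of the rounds, and their prices are constant. For the analysis, let their copies of RF run to the end of these subsequences. For stream 2, condition on the history through round $\tau$, and let its copy continue at a frozen price after any halt. Each copy then faces a fixed environment with at most $L$ pieces and at most $T$ rounds, so Proposition 4.4 applies to it.

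For one copy, let $\ell_t$ be the number of its rounds left in the current piece, including round $t$. Then
$$\sum_t\ell_t^{-1/2}\le2\sqrt{LT}.\tag{11}$$
Use the $T+1$ targets $v_t=g_t(q')$, $n_t=\ell_t$, for $q'\in\{0,\rho_+/T,2\rho_+/T,\dots,\rho_+\}$. Given $q$ as in (P1), round it up to a grid point $q'$. No price used in the stream exceeds $q'$, so this target is valid up to the stream's last round. Also $g_t(q')\ge g_t(q)-\rho_+/T$. Hence (P1) holds with
$$E=(7\iota+6)W\sqrt{LT}+\rho_+=O(\Delta).$$

For (P2), apply Lemma B.2 to $R_t$ and to $\rho_-C_t$ along stream 0. Their conditional means satisfy $\rho_-c_t(a_t)\le r_t(a_t)\le\eta$. So the sum in (P2) is at least $-4\iota\sqrt{b\eta T}\ge-E$.

The total failure probability is at most $3\delta/2+4e^{-\iota}\le2\delta$. Proposition 3.2 completes the proof. $\square$

### C.5 Proof of Theorem 4.5

For $\rho\in[1/\kappa,\kappa]$, a *piece of level $\rho$* has $\lceil B/\eta_{\min}\rceil$ rounds. In it, every arm has the same deterministic outcome $(r,c)$ in the box, with $r/c=\rho$. Such a piece alone allows the benchmark to earn $\rho B$.

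Let $\rho_0=1/\kappa$, fix $k$, and present pieces of levels $\rho_j=\rho_0(\kappa/\rho_0)^{j/k}$ for $j=0,\dots,k$. Let $X_j$ be the algorithm's expected reward through level $j$. The horizon might end there, so $X_j\ge\rho_jB/\mathrm{CR}-o(B)$ as $B\to\infty$. The budget gives
$$B\ge\frac{X_0}{\rho_0}+\sum_{j=1}^k\frac{X_j-X_{j-1}}{\rho_j}.\tag{12}$$
Every $X_j$ has a nonnegative coefficient in (12), so we may substitute the lower bounds. Letting $B\to\infty$ gives $\mathrm{CR}\ge1+k(1-(\rho_0/\kappa)^{1/k})$. As $k\to\infty$, this tends to $1+\ln(\kappa/\rho_0)=1+2\ln\kappa$. $\square$

### C.6 Proof of Theorem 4.6

**Construction.** Write $\eta=\eta_{\max}$, and set
$$J=\Big\lfloor\frac{L-1}2\Big\rfloor,\quad x=\sqrt{\frac{\epsilon\kappa KT}{16\eta J}},\quad m=\lfloor x\rfloor,\quad n=\Big\lfloor\frac T{Jm}\Big\rfloor,\quad B=\frac{Jm\eta}\kappa .$$
We have $L/4\le J\le L/2$. The hypothesis on $T$ gives $m\ge x/2\ge\kappa/\eta$ and $Jm\le T/32$. Hence $1\le B\le T$ and $n\ge\max\{2,T/(2Jm)\}$.

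Divide the first $Jnm$ rounds into $J$ epochs, each with $n$ blocks of length $m$. A *cell* is a pair of a block and an arm, so an epoch has $M=nK$ cells. In each epoch, independently choose one *special* cell uniformly at random. All pulls outside special cells are *ordinary*.

Each pull is independently *live* with probability $\eta$, and otherwise returns $(0,0)$. A live special pull returns $(1,1/\kappa)$. A live ordinary pull returns $(1/\kappa,1)$.

The means lie in the box, and there are at most $2J+1\le L$ pieces. Playing all special cells is feasible for the benchmark, so
$$\mathrm{OPT}\ge Jm\eta=\kappa B\ge\tfrac1{16}\sqrt{\epsilon\kappa\eta KLT}.$$

**The cost of searching.** A special cell is *found* if it receives a live pull. Let $N_j$ count the live ordinary pulls in epoch $j$. Each costs one unit, so $\sum_jN_j\le B$.

Fix an epoch $j$. Condition on the algorithm's seed, the liveness coins and the earlier special cells. Consider the run in which epoch $j$ has no special cell. List the $h\le M$ cells of this epoch that receive a live pull, in order of their first live pull.

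The real run agrees with this run until the special cell is found. So that cell is found with probability $h/M$. The $i$-th listed cell receives a live ordinary pull whenever none of the first $i$ listed cells is special. Thus the conditional mean of $N_j$ is at least
$$\sum_{i=1}^h\Big(1-\frac iM\Big)\ge h\,\frac{M-1}{2M}\ge\frac h4 .$$
It follows that the expected number of special cells found is at most $4B/M$.

**The reward.** Once found, a special cell yields expected reward at most $1+\eta m\le2\eta m$. Ordinary pulls yield at most $B/\kappa$ in total. Therefore
$$\mathbb E[\mathrm{REW}]\le\frac B\kappa+\frac{8\eta mB}{nK}\le\kappa B\Big(\frac1{\kappa^2}+\frac{16\eta Jm^2}{\kappa KT}\Big)\le(\kappa^{-2}+\epsilon)\,\kappa B .$$
Some fixed choice of the special cells also satisfies this bound. $\square$

### C.7 Proof of Theorem B.3

As in Appendix C.4, we may assume $T\ge Lm_0$. Let $m=\lceil9W^2/(\epsilon\eta_{\min})^2\rceil$. If $B<2\gamma m/\epsilon$, then $\mathrm{OPT}/\gamma\le\kappa B/\gamma\le2\kappa m/\epsilon$, which the second additive term covers. So assume $\gamma m/B\le\epsilon/2$.

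In particular, $B\ge\gamma$. Then $Z_{t-1,i}>B-1$ implies $p_{t,i}\ge\kappa$, so every halt occurs with $\|p_t\|_1\ge\kappa$. Let $\zeta$ be the last round played, and put
$$q=p_{\zeta+1},\qquad Y=\sum_{t\le\zeta}(R_t-p_t\cdot C_t).$$

**The surplus.** Use the target
$$v_t=\max_a\big((1-\epsilon)r_t(a)-p_t\cdot c_t(a)\big)_+,\qquad n_t=\min\{m,\ell_t\}.$$
To check validity, suppose $v_t>0$, and let $(r,c)$ be the means of a maximizing arm. Since $\|c\|_1/(\kappa d)\le\eta_{\min}\le r$, we have $\tilde p_t\cdot c\le r$. For $t\le u<t+n_t$ with $u\le\zeta$,
$$(p_u-p_t)\cdot c\le(e^{\gamma m/B}-1)\,\tilde p_t\cdot c\le\epsilon r .$$
Hence $g_u(p_u)\ge v_t$, and the target is valid up to $\zeta$.

We have $3W/\sqrt{n_t}\le\epsilon\eta_{\min}+3W/\sqrt{\ell_t}$ and $p_t\le q$. So Proposition 4.4 and (11) give
$$Y\ge\sum_{t\le\zeta}\max_a\big((1-2\epsilon)r_t(a)-q\cdot c_t(a)\big)_+-O(\Delta).$$
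In particular, $Y\ge-O(\Delta)$. Moreover,
$$(1-2\epsilon)\,\mathrm{OPT}\le B\|q\|_1+Y+O(\Delta).\tag{13}$$
If $\zeta=T$, this follows from weak duality. Otherwise it follows from $\mathrm{OPT}\le\kappa B\le B\|q\|_1$.

**The price.** For $0\le x\le\epsilon$ we have $e^x-1\le(1+\epsilon)x$. Summing the price increments gives
$$B\|q\|_1\le(1+\epsilon)\gamma\sum_{t\le\zeta}\tilde p_t\cdot C_t=(1+\epsilon)\gamma\Big(\mathrm{REW}-Y+\epsilon\sum_{t\le\zeta}\frac{\|C_t\|_1}{\kappa d}\Big).$$
By two applications of Lemma B.2, the last sum is at most $\mathrm{REW}+O(\Delta)$. Substitute into (13). The coefficient of $Y$ is then negative, and $Y\ge-O(\Delta)$. Hence
$$(1-2\epsilon)\,\mathrm{OPT}\le(1+\epsilon)^2\gamma\,\mathrm{REW}+O(\gamma\Delta).$$
The failure probability is at most $\delta/2+4e^{-\iota}\le\delta$. $\square$

### C.8 Proof of Theorem B.4

We replace level $0$ in Appendix C.5 by a nested construction in the style of Azar et al. (1995).

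Start with all $d$ resources active, and run $n$ stages of $\lceil B/\eta_{\min}\rceil$ rounds each. In a stage with $d'$ active resources, choose $K$ disjoint groups of $\lfloor d'/K\rfloor$ active resources uniformly at random. Arm $a$ deterministically earns $\eta_{\min}$. It consumes $\eta_{\max}$ of each resource in group $a$, and $\eta_{\min}$ of every other resource. After the stage, drop one group uniformly at random. The other $K-1$ groups form the new active set.

The quantity $d'+K(K-1)$ retains at least a fraction $1-1/K\ge e^{-1/(K-1)}$ of its value in each stage. By the choice of $n$, at least $K$ resources remain active throughout.

The dropped groups are disjoint. So the benchmark can pull the arm of the dropped group $B/(\eta_{\max}+n\eta_{\min})$ times in every stage. It earns $\rho_0B$, where $\rho_0=n/(\kappa+n)\ge K/\kappa$.

Choose a resource $i^*$ uniformly from the final active set. Given the algorithm's seed and the groups of the first $j$ stages, symmetry makes $i^*$ equally likely to lie in each group of stage $j$. Each pull therefore consumes at least $\eta_{\max}/K$ of $i^*$ in expectation. If $X_0$ is the algorithm's expected reward in the $n$ stages, its expected consumption of $i^*$ is at least $\kappa X_0/K$.

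Now append the levels $\rho_1,\dots,\rho_k$ of Appendix C.5, built from this $\rho_0$, with all resources consumed equally. Inequality (12) holds with first term $\kappa X_0/K$. The coefficient of $X_0$ is $\kappa/K-1/\rho_1\ge0$, and again $X_j\ge\rho_jB/\mathrm{CR}-o(B)$ for all $j\ge0$. Taking the same limits gives
$$\mathrm{CR}\ge\frac{\kappa\rho_0}K+\ln\frac\kappa{\rho_0}\ge\frac n{K(1+n/\kappa)}+\ln\frac{\kappa^2}n .$$
For the last assertion, let $K\to\infty$ with $K\ln d=o(\kappa)$ and $\ln K=o(\ln d)$. $\square$
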